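# A SHORT PROOF OF CONVERGENCE FOR FREELY ORDERED RELAXATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Schechter [10, Theorem 7.1] proved that block Newton relaxation, with parameters in an explicit range, converges whenever each coordinate is relaxed infinitely often. The function to be minimized is assumed to have a continuous positive definite Hessian and a bounded initial level set. His proof argues by contradiction in a neighborhood of a limit point and separates two cases, one of which is referred to a trapping argument in [9].

We give a direct proof under the same hypotheses. The idea is to keep one iterate fixed and to bound the components of its residual in the order in which the later steps first reach them. This takes a one-line recursion, applied at most $n$ times in dimension $n$, however long the process waits between new coordinates. The recursion replaces the limit point, the neighborhood and both cases. Only elementary calculus is used.

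The same estimate shows that the excess of the function over its minimum shrinks by a fixed factor on every run of steps that covers all coordinates, whatever the length of the run. The theorems of [10] on cyclic and residually ordered processes are recovered along with this bound.

Induction on the number of distinct indices used is familiar from the theory of products of contractions, beginning with Amemiya and Ando [1]. The closest quantitative argument known to me is that of Güntürk and Thao [5] for relaxed projections, a setting which includes the quadratic case of our problem. A short limit-point argument for contractions appears in [7, Lemma 7]. These works rely on a norm in which every step is nonexpansive. The hypotheses here supply no such norm, and Lemma 4.2 serves in its place.

Lemma 4.1 is Schechter's descent estimate with a simpler constant, and Lemma 4.2 is a standard consequence of strong convexity. The contribution is their combination in Lemma 4.3. For other treatments of nonlinear relaxation and free orderings see [3], [4], [6] and [8]. I know of no simpler proof of the theorem, but have not been able to make a line-by-line comparison with those works or with [5] and [9].

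**2. Definitions.** Let $G\in C^2(R^n)$ have gradient $r(u)$, called the residual, and Hessian $A(u)$. The Euclidean inner product and norm are written $(u,v)$ and $|u|$. We fix a starting vector $u^0$ and assume throughout that

$$A(u)>0\ \text{ for all } u\in R^n,\qquad D_0=\{u \mid G(u)\le G(u^0)\}\ \text{ is bounded.}\tag{2.1}$$

Then $G$ is strictly convex and $D_0$ is compact and convex. Hence $G$ has a minimizer $u^*\in D_0$, which is the only solution of $r(u)=0$.

Let $Z=\{1,\dots,n\}$. For $J\subset Z$, let $v_J$ and $A_{JJ}$ be the subvector and principal submatrix with indices in $J$, and put $|v_\emptyset|=0$. An *ordering* is a sequence $\{g_p\}_{p\ge0}$ of nonempty subsets of $Z$, which may overlap. It is *free* if each $i\in Z$ belongs to infinitely many $g_p$. A run of steps $p,\dots,q-1$ is a *sweep* if

$$g_p\cup\dots\cup g_{q-1}=Z.$$

In a free ordering, a sweep begins at every $p$.

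**3. Relaxation process.** Given $u^p$ and $g=g_p$, let $d_p\in R^n$ vanish outside $g$ and equal $-A_{gg}(u^p)^{-1}r_g(u^p)$ on $g$. The process is

$$u^{p+1}=u^p+\omega_p d_p .\tag{3.1}$$

Let $D^p$ consist of the points $w$ that agree with $u^p$ outside $g$ and satisfy $|w-u^p|\le 2|d_p|$. Put

$$\gamma_p=\frac{(d_p,A(u^p)d_p)}{\max_{w\in D^p}(d_p,A(w)d_p)},$$

with $\gamma_p=1$ when $d_p=0$. Thus $0<\gamma_p\le1$. The parameters are required to satisfy, for some constant $\gamma$,

$$0<\gamma\le\omega_p\le2\gamma_p-\gamma,\qquad p=0,1,2,\dots .\tag{3.2}$$

This is the range in [10, (4.7), (4.10)]. There $\gamma$ is also taken below a constant $\gamma^*$, which makes the intervals nonempty (see Remark i). The convergence proof does not need that restriction.

**4. Basic Lemmas.** By compactness there are constants $0<\lambda\le\Lambda$ with $\lambda I\le A(u)\le\Lambda I$ on $D_0$. Since $D_0$ is convex, for $u,v\in D_0$ we have

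$$|r(v)-r(u)|\le\Lambda|v-u|,\tag{4.1}$$

$$\tfrac12\lambda|v-u|^2\le G(v)-G(u)-(r(u),v-u)\le\tfrac12\Lambda|v-u|^2 .\tag{4.2}$$

Set $M=1+2\Lambda/\lambda$. In this section (2.1), (3.1) and (3.2) are assumed, and the ordering is arbitrary.

**Lemma 4.1.** *All the iterates lie in $D_0$, and*

$$G(u^p)-G(u^{p+1})\ge\frac{\gamma^2}{2\Lambda}\,|r_{g_p}(u^p)|^2 .\tag{4.3}$$

*In particular, $r_{g_p}(u^p)\to0$.*

*Proof.* Let $g=g_p$ and $a=(d_p,A(u^p)d_p)=-(r(u^p),d_p)\ge0$. Since $0<\omega_p<2$, the segment from $u^p$ to $u^{p+1}$ lies in $D^p$. By Taylor's formula and (3.2),

$$G(u^p)-G(u^{p+1})\ge\omega_pa-\frac{\omega_p^2a}{2\gamma_p}=\frac{\omega_p(2\gamma_p-\omega_p)}{2\gamma_p}\,a\ge\tfrac12\gamma^2a .$$

So $G(u^p)$ is nonincreasing and $u^p\in D_0$ for all $p$. Consequently $A_{gg}(u^p)\le\Lambda I$, and

$$a=(r_g(u^p),A_{gg}(u^p)^{-1}r_g(u^p))\ge|r_g(u^p)|^2/\Lambda .$$

This gives (4.3). Its left side tends to zero because $G(u^p)$ is monotone and bounded below. ∎

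**Lemma 4.2.** *If $u\in D_0$, $G(v)\le G(u)$, and $v$ agrees with $u$ outside $J\subset Z$, then*

$$|v-u|\le(2/\lambda)\,|r_J(u)| .$$

*Proof.* We have $v\in D_0$, so (4.2) gives

$$\tfrac12\lambda|v-u|^2\le-(r(u),v-u)\le|r_J(u)|\,|v-u|. \qquad ∎$$

**Lemma 4.3.** *If the steps $p,\dots,q-1$ form a sweep, then*

$$|r(u^p)|\le M^n\max_{p\le k<q}|r_{g_k}(u^k)| .\tag{4.4}$$

*Proof.* Call the maximum $\delta$. For $p\le k\le q$ let

$$J_k=g_p\cup\dots\cup g_{k-1},\qquad b_k=|r_{J_k}(u^p)|,$$

with $J_p=\emptyset$. Note that $b_k$ is always evaluated at the same iterate $u^p$.

The point $u^k$ agrees with $u^p$ outside $J_k$, and $G(u^k)\le G(u^p)$. Hence $|u^k-u^p|\le2b_k/\lambda$ by Lemma 4.2. With (4.1) we obtain, for $p\le k<q$,

$$b_{k+1}\le b_k+|r_{g_k}(u^p)|\le b_k+\Lambda|u^k-u^p|+\delta\le Mb_k+\delta .\tag{4.5}$$

Now $b_p=0$, and $b_{k+1}=b_k$ unless $J_{k+1}$ is larger than $J_k$, which happens at most $n$ times. Using (4.5) at those steps only,

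$$|r(u^p)|=b_q\le(1+M+\dots+M^{n-1})\,\delta\le M^n\delta. \qquad ∎$$

**5. Free Orderings.** We can now prove Theorem 7.1 of [10].

**Theorem 5.1.** *Assume (2.1). For every free ordering and all parameters satisfying (3.2), the iterates (3.1) converge to $u^*$.*

*Proof.* A sweep begins at every $p$. Apply Lemma 4.2 with $u=u^p$, $v=u^*$, $J=Z$, and then Lemma 4.3:

$$|u^p-u^*|\le\frac2\lambda\,|r(u^p)|\le\frac{2M^n}{\lambda}\,\sup_{k\ge p}|r_{g_k}(u^k)| .$$

The right side tends to zero by Lemma 4.1. ∎

**6. Error Estimates; Cyclic and Residual Orderings.** The same lemmas give a rate of convergence.

**Theorem 6.1.** *Assume (2.1) and (3.2). If the first $p$ steps of (3.1) contain $m$ disjoint sweeps, of any lengths, then*

$$|u^p-u^*|^2\le\frac\Lambda\lambda\left(1-\frac{\gamma^2\lambda}{C\Lambda}\right)^{m}|u^0-u^*|^2,\tag{6.1}$$

*where $C=M^{2n}$.*

*Proof.* Put $V_k=G(u^k)-G(u^*)$ and $e_k=|u^k-u^*|$. By (4.2) with $u=u^k$ and $v=u^*$,

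$$V_k\le|r(u^k)|\,e_k-\tfrac12\lambda e_k^2\le|r(u^k)|^2/(2\lambda).$$

On a sweep $s,\dots,q-1$, inequalities (4.3) and (4.4) therefore give

$$V_s-V_q\ge\frac{\gamma^2}{2\Lambda}\max_{s\le k<q}|r_{g_k}(u^k)|^2\ge\frac{\gamma^2}{2C\Lambda}|r(u^s)|^2\ge\frac{\gamma^2\lambda}{C\Lambda}V_s .\tag{6.2}$$

As $V_k$ never increases, $V_p\le(1-\gamma^2\lambda/(C\Lambda))^mV_0$. Finally, (4.2) with $u=u^*$ gives $\frac12\lambda e_k^2\le V_k\le\frac12\Lambda e_k^2$, and (6.1) follows. ∎

An ordering is *cyclic* of period $t$ if it repeats a list of $t$ sets that cover $Z$. The next statement contains Theorem 5.1 of [10].

**Corollary 6.1.** *Assume (2.1) and (3.2). For a cyclic ordering of period $t$, (6.1) holds with $C=M^{2n}$ and $m=\lfloor p/t\rfloor$.*

*Proof.* Each period is a sweep. ∎

In a *residually ordered* process one is given, for each $p$, a covering $\pi_p$ of $Z$ by at most $N$ sets, and a norm satisfying

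$$\tau\eta_p|w|^2\le\|w\|_p^2\le\eta_p|w|^2,$$

where $\eta_p>0$ and $0<\tau\le1$. The set $g_p$ is chosen to maximize $\|r_h(u^p)\|_p$ over $h\in\pi_p$, subvectors being extended by zeros. The following is Theorem 6.1 of [10].

**Corollary 6.2.** *Assume (2.1) and (3.2). For a residually ordered process, (6.1) holds with $C=N/\tau$ and $m=p$.*

*Proof.* With all residuals taken at $u^p$,

$$\tau\eta_p|r|^2\le\sum_{h\in\pi_p}\|r_h\|_p^2\le N\|r_{g_p}\|_p^2\le N\eta_p|r_{g_p}|^2 .$$

So (6.2) holds for every $s$, with $q=s+1$ and $C=N/\tau$. The rest of the proof of Theorem 6.1 is unchanged. ∎

**7. Remarks.** i) Parameters satisfying (3.2) always exist, as shown in [10]. For completeness we include the argument. Let $K^*$ be the compact set of points within distance $(2/\lambda)\max_{D_0}|r|$ of $D_0$. With $h$ ranging over the sets that occur in the ordering, Schechter's constant is

$$\gamma^*=\frac{\min_{h,\;u\in D_0}\lambda_{\min}(A_{hh}(u))}{\max_{h,\;u\in K^*}\lambda_{\max}(A_{hh}(u))}>0 .$$

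If the steps before $p$ satisfy (3.2), then $u^p\in D_0$ by the proof of Lemma 4.1. Hence $|d_p|\le|r(u^p)|/\lambda$, so $D^p\subset K^*$ and $\gamma_p\ge\gamma^*$. For $0<\gamma\le\gamma^*$ the interval in (3.2) is thus nonempty at every step.

ii) Lemma 4.3 does not use the Newton form of the step. It needs only that $G(u^p)$ be nonincreasing and that step $p$ change no coordinate outside $g_p$. Under (2.1), any such sequence converges to $u^*$, provided that the ordering is free and $r_{g_p}(u^p)\to0$.

iii) The constant $M^{2n}$ is exponential in the dimension and is not claimed to be sharp. For cyclic block gradient methods, bounds with polynomial dependence on the number of blocks are known [2]. The merit of (6.1) is that its constants are independent of the ordering and of the lengths of the sweeps.

## REFERENCES

[1] I. Amemiya and T. Ando, Convergence of random products of contractions in Hilbert space, Acta Sci. Math. (Szeged) 26 (1965), 239–244.

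[2] A. Beck and L. Tetruashvili, On the convergence of block coordinate descent type methods, SIAM J. Optim. 23 (2013), 2037–2060.

[3] M. E. Brewster and R. Kannan, Nonlinear successive over-relaxation, Numer. Math. 44 (1984), 309–315.

[4] R. M. Elkin, Convergence theorems for Gauss-Seidel and other minimization algorithms, University of Maryland, Report TR-68-59, 1968.

[5] C. S. Güntürk and N. T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements, arXiv:1901.07516, 2019.

[6] K. C. Kiwiel, Free-steering relaxation methods for problems with strictly convex costs and linear constraints, IIASA Working Paper WP-94-089, Laxenburg, 1994.

[7] P.-K. Lin, Unrestricted products of contractions in Banach spaces, arXiv:math/9210211, 1992.

[8] J. M. Ortega and W. C. Rheinboldt, Iterative solution of nonlinear equations in several variables, Academic Press, New York, 1970.

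[9] S. Schechter, Iteration methods for nonlinear problems, Trans. Amer. Math. Soc. 104 (1962), 179–189.

[10] S. Schechter, Relaxation methods for convex problems, Stanford University, Technical Report CS 88, 1968; also SIAM J. Numer. Anal. 5 (1968), 601–612. Theorem and formula numbers refer to the report.
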